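# On Recovering the Euclidean Metric and the Isotropic Total Variation from a Weighted Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Cartesian grid, piecewise constant approximation turns the total variation into its $\ell_1$ version. Fitzpatrick and Keeling accepted this loss of rotation invariance in return for a convergent scheme. We show that in the plane, with square pixels, the loss can be avoided by multiplying each difference of adjacent pixel values by an explicit weight in $[1/6,2]$ that depends only on position. With these weights as edge lengths, the shortest path distance between any two points of $\mathbb Z^2$ differs from their Euclidean distance $D$ by at most $22$. This settles the constant error form of the "squishy grid" problem, for which the best bound known to us was $O(D^{8/9})$. We then prove that, on a rectangle with pixels of side $h$, the unit balls of the weighted and the isotropic total variation are within $L^1$ distance $O(h\log(1/h))$. This is optimal up to the logarithm. Convergence to the rotation invariant problem follows for inverse interferometry and for the denoising of bounded images.

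## 1 Introduction and Motivation

### 1.1 The Basic Problem

Let $F$ and $P$ be open rectangles in $\mathbb R^2$ with sides parallel to the axes. Fitzpatrick and Keeling [10] reconstruct an image $f$ on $F$ from data $g$ on $P$ by minimizing

$$J(f)=\|\Phi f-g\|_{L^1(P)}+\mu\,TV(f),\qquad TV(f)=\int_F|Df|_{\ell_2}. \tag{1.1}$$

Their application is the interferometry of an axisymmetric flow. There $F=P=(x_{\min},x_{\max})\times(0,R)$, and the fringe shift produced by a density perturbation $f$ is

$$\Phi f(x,y)=G\int_y^R\frac{f(x,r)}{\sqrt{r^2-y^2}}\,r\,dr,\qquad G>0. \tag{1.2}$$

Suppose that $F$ is tiled by square pixels of side $h$, and let $X^h$ be the space of functions that are constant on each pixel. Given positive weights on the pixel sides, put

$$TV_w(\chi)=h\sum_{E}w_E\,\big|[\chi]_E\big|,\qquad \chi\in X^h. \tag{1.3}$$

The sum runs over the sides $E$ interior to $F$, and $[\chi]_E$ is the jump across $E$.

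For $w\equiv1$ this is the exact total variation of $\chi$. It is shown in [10] that the discrete problems then approximate (1.1) with $|Df|_{\ell_1}$ in place of $|Df|_{\ell_2}$; see also [5]. The concluding section of [10] describes the missing rotation invariance as the cost of consistency. We ask whether weights can be chosen once, independently of the image and the operator, so that (1.3) approximates the isotropic total variation, and how accurately this can be done.

### 1.2 Distances on a Weighted Grid

Let $d_w$ be the shortest path distance on the grid graph $\mathbb Z^2$ with edge lengths $w_E$. By the coarea formula, (1.3) measures the level lines of $\chi$ with these lengths. We therefore need $d_w$ to be nearly Euclidean.

Pach, Pollack and Spencer [14] studied this question and attributed a version of it to Erdős. They obtained any fixed relative accuracy, with weights depending on that accuracy. Häggström and Meester [11] realized the Euclidean norm as the asymptotic norm of stationary random weights. Cai, Chen, Du, Filtser, Pettie and Skora [4] call the question the *squishy grid problem*. They distinguish polynomial, subpolynomial and constant additive error, and they achieve the error $O(D^{8/9})$ at Euclidean distance $D$.

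Burago and Ivanov [3] obtained a constant additive error with a graph of bounded degree that is not planar. Their building block is a lattice whose weights change from one layer to the next according to an equidistributed sequence. One block reproduces the Euclidean norm in half of all directions, and two blocks are joined to cover the rest.

We use that layering idea. The new point is that the two systems of layers can be added together *on the same edges of the same grid*. Along the shortest paths governed by one system, the contribution of the other telescopes. The resulting weights resemble those of isoradial graphs [13], where an edge weight depends on the parameters of the two tracks that cross it. The shortest paths resemble the digital segments of [8].

### 1.3 Problems of Approximation

Periodic weights cannot give an isotropic limit, because their homogenized surface energy is crystalline [6]. Periodic triangulations have a similar defect [9]. Isotropy can be approached by enlarging the stencil [2], by adapting the mesh to the image [1], or by using the edges of a pinwheel tiling [15]. For isotropic denoising, Wang and Lucier [16] proved the $L^2$ rate $h^{1/4}$ for finite differences and bounded $BV$ data. Chambolle and Pock [7] obtained $h^{1/2}$ for Crouzeix–Raviart elements when the dual solution is Lipschitz.

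Here we keep the pixels and the four-neighbor stencil. Section 2 constructs the weights and proves $|d_w(v,v')-|v-v'||\le22$. Section 3 compares $TV_w$ with $TV$ in both directions, for all functions of bounded variation on a rectangle, with error $O(h\log(1/h))$. Section 4 applies the comparison to (1.1) and to denoising.

## 2 A Grid with Nearly Euclidean Distances

### 2.1 The Weights

For a vertex $v=(x,y)\in\mathbb Z^2$ put $i=x+y$ and $j=x-y$. Along any edge, $i$ changes between two consecutive integers $k,k+1$, and $j$ changes between two consecutive integers $l,l+1$. The edge is horizontal if $k+l$ is even and vertical if $k+l$ is odd. We give it the weight

$$w=1+(-1)^{k+l}(a_k+b_l), \tag{2.1}$$

where $a$ and $b$ are two sequences with values in $[-\frac12,\frac12]$, defined as follows.

Let

$$q(s)=\frac{s}{\sqrt{2+2s^2}},\qquad -1\le s\le1.$$

This function increases from $-\frac12$ to $\frac12$. For $m\in\mathbb Z$ define the van der Corput numbers

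$$\xi_m=\sum_{p\ge0}2^{-p-1}\big(\lfloor m/2^p\rfloor \bmod 2\big),$$

and write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. For $r=0,1,2,3$ set

$$a_{4m+r}=q\Big(-1+\frac{\alpha_r}{2}+\|\xi_m\|\Big),\qquad b_{4m+r}=q\Big(-1+\frac{\beta_r}{2}+\|\xi_m\|\Big), \tag{2.2}$$

where $(\alpha_0,\dots,\alpha_3)=(0,1,3,2)$ and $(\beta_0,\dots,\beta_3)=(2,0,3,1)$. Each group of four terms thus samples each quarter of $[-1,1]$ once. The order of the quarters serves only to keep the weights away from zero.

**Lemma 2.1** All the weights lie in $[1/6,2]$.

*Proof.* The upper bound is clear. By (2.2), $(-1)^lb_l\ge0$ for all $l$. Hence $w\ge\frac12$ when $k$ is even. When $k$ is odd, $|a_k|\le q(\frac12)=10^{-1/2}$, so $w\ge\frac12-10^{-1/2}>\frac16$. ∎

For $|t|\le\frac12$ define

$$M(t)=\frac12\int_{-1}^1|q(s)-t|\,ds,\qquad p(t)=\frac12\big|\{s\in[-1,1]:q(s)<t\}\big|.$$

Then $M'=2p-1$. The function $q$ was chosen for the following identities. If $e=(e_1,e_2)$ is a unit vector with $e_1,e_2\ge0$, and $t=(e_1-e_2)/2$, then

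$$1-M(t)=\frac{e_1+e_2}{2},\qquad p(t)=\frac{e_1}{e_1+e_2}. \tag{2.3}$$

To verify them, note that $q=Q'$ with $Q(s)=\sqrt{(1+s^2)/2}$. At $s=(e_1-e_2)/(e_1+e_2)$ we have $Q(s)=1/(e_1+e_2)$ and $q(s)=t$. Therefore $p(t)=(1+s)/2$ and $M(t)=1-Q(s)+ts$, which give (2.3).

**Lemma 2.2** Let $c$ be either of the sequences $a,b$. For every set $I$ of $n$ consecutive integers and every $|t|\le\frac12$,

$$\Big|\sum_{k\in I}\big(|c_k-t|-M(t)\big)\Big|\le11, \tag{2.4}$$

$$\big|\#\{k\in I:c_k<t\}-n\,p(t)\big|\le C\log(2+n), \tag{2.5}$$

where $C$ is an absolute constant. In particular, $|\sum_{k\in I}c_k|\le11$.

*Proof.* Discard at most six indices, each of which contributes at most $1$ to either left side. What remains consists of complete groups $\{4m,\dots,4m+3\}$, with $m$ in an interval $I'$.

The interval $I'$ is a disjoint union of dyadic blocks $[u2^p,(u+1)2^p)\cap\mathbb Z$, with at most two blocks of each length. On a block of length $2^p$, the numbers $\xi_m$ are $2^p$ equally spaced points modulo $1$.

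The sum of $|c_k-t|$ over the $m$th group equals $\psi(\xi_m)$, where

$$\psi(\xi)=\sum_{r=0}^3\Big|q\Big(-1+\frac r2+\|\xi\|\Big)-t\Big|.$$

This function is continuous and $1$-periodic, with mean $4M(t)$. We bound the variation $V$ of $\psi'$ over a period. On each half period, the derivative of each summand is $\pm q'$ on one quarter of $[-1,1]$. The function $q'(s)=2^{-1/2}(1+s^2)^{-3/2}$ is monotone on each quarter and is at most $2^{-1/2}$. Extended by zero, each of these eight pieces has variation at most $\sqrt2$, apart from changes of sign. There are at most two changes of sign in all, and each adds at most $\sqrt2$. Hence $V\le10\sqrt2<15$.

The Fourier coefficients satisfy $|\hat\psi(\nu)|\le V/(4\pi^2\nu^2)$ for $\nu\neq0$. For $N$ equally spaced points we therefore have

$$\Big|\sum_{m=0}^{N-1}\psi\Big(\xi+\frac mN\Big)-N\int_0^1\psi\Big|\le N\sum_{\nu\ne0}|\hat\psi(\nu N)|\le\frac{V}{12N}.$$

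Summation over the dyadic blocks gives an error of at most $V/3<5$. This proves (2.4). The last assertion of the lemma is the case $t=-\frac12$.

For each $r$, the condition $c_{4m+r}<t$ says that $\xi_m$ lies in a certain arc of $\mathbb R/\mathbb Z$. The four arcs have total length $4p(t)$. On each dyadic block, the number of points in an arc differs from its proportional share by at most $1$. There are $O(\log(2+n))$ blocks, and (2.5) follows. ∎

### 2.2 Potentials and Shortest Paths

We attach to each unit vector $e$ a potential $u_e$ on $\mathbb Z^2$, which plays the role of the linear function $e\cdot v$. For negative $i$, a sum $\sum_{k=0}^{i-1}$ means $-\sum_{k=i}^{-1}$.

If $e_1,e_2\ge0$, put $t=(e_1-e_2)/2$ and

$$u_e(v)=\sum_{k=0}^{i-1}\big(1-|a_k-t|\big)+tj+\sum_{l=0}^{j-1}b_l. \tag{2.6}$$

If $e_1\ge0\ge e_2$, put $t=(e_1+e_2)/2$ and

$$u_e(v)=\sum_{l=0}^{j-1}\big(1-|b_l-t|\big)+ti+\sum_{k=0}^{i-1}a_k. \tag{2.7}$$

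In the other two quadrants put $u_e=-u_{-e}$.

These definitions agree on the axes. At $e=(1,0)$, both formulas give $(i+j)/2+\sum a_k+\sum b_l$. Formula (2.6) at $e=(0,1)$ gives $(i-j)/2-\sum a_k+\sum b_l$, and (2.7) at $e=(0,-1)$ gives its negative. Thus $u_e(v)$ is continuous in $e$.

Call a lattice path *$e$-tight* if at each step $u_e$ increases by exactly the weight of the edge traversed.

**Proposition 2.1** The following hold, with an absolute constant $C$.

(a) Along any edge, $u_e$ changes by at most the weight of that edge.

(b) For all $v,v'$ and $e$, we have $|u_e(v')-u_e(v)-e\cdot(v'-v)|\le22$.

(c) The function $e\mapsto u_e(v)-e\cdot v$ is Lipschitz on the unit circle, with constant $C\log(2+|v|)$.

(d) Any two vertices are joined by a path that is $e$-tight for some $e$.

(e) For every $v$ and $e$ there is an infinite $e$-tight path from $v$ whose $n$th vertex lies within $C\log(2+n)$ of $v+ne/|e|_{\ell_1}$.

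*Proof.* Reflection in the $x$-axis interchanges $i$ with $j$ and $a$ with $b$. It preserves the form of (2.1) and turns (2.6) into (2.7). Replacing $e$ by $-e$ reverses tight paths. We may therefore work with $e_1,e_2\ge0$, provided that in (e) we also construct a tight path arriving at $v$.

(a) Consider an edge with indices $k,l$, and write $a=a_k$ and $b=b_l$. For a step to the right, $w=1+a+b$, and the increment of $u_e$ is

$$\Delta=1-|a-t|+t+b=w-2(a-t)_+.$$

For a step upward, $w=1-a-b$, and

$$\Delta=1-|a-t|-t-b=w-2(t-a)_+.$$

In both cases $\Delta\le w$. The sum $\Delta+w$ equals $2(1+b+\min(a,t))$ in the first case and $2(1-b-\max(a,t))$ in the second. Both are nonnegative, since $|a|,|b|,|t|\le\frac12$. This proves (a). It also shows that

$$\text{a step to the right is tight if } a_k\le t,\quad\text{and a step upward is tight if } a_k\ge t. \tag{2.8}$$

Condition (2.8) does not involve the sequence $b$.

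(b), (c) By (2.3), $e\cdot v=(1-M(t))\,i+tj$. Hence

$$u_e(v)-e\cdot v=-\sum_{k=0}^{i-1}\big(|a_k-t|-M(t)\big)+\sum_{l=0}^{j-1}b_l.$$

Lemma 2.2 gives (b). Since $M'=2p-1$, the derivative of the right side in $t$ is, up to sign, twice the discrepancy in (2.5). This gives (c) on each quadrant, and continuity gives it on the circle.

(d) Let $v'-v=(m_1,m_2)$ with $m_1,m_2\ge0$. Every path from $v$ to $v'$ that moves only right and upward meets the same $m_1+m_2$ indices $k$, each once. Step to the right at the $m_1$ indices with the smallest values $a_k$, and upward at the others. Choose $t\in[-\frac12,\frac12]$ separating these two groups of values. As $e$ runs through the quadrant, $(e_1-e_2)/2$ takes every value in $[-\frac12,\frac12]$. For the corresponding $e$, the path is tight by (2.8).

(e) Step to the right when $a_k<t$, and upward otherwise. The same rule continues the path backward from $v$. By (2.5) and (2.3), any $n$ consecutive steps include $ne_1/(e_1+e_2)+O(\log(2+n))$ steps to the right. ∎

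**Theorem 2.1** The weights (2.1), (2.2) lie in $[1/6,2]$ and satisfy

$$\big|\,d_w(v,v')-|v-v'|_{\ell_2}\big|\le22\qquad\text{for all } v,v'\in\mathbb Z^2.$$

*Proof.* By part (a) of Proposition 2.1, every path from $v$ to $v'$ has weighted length at least $u_e(v')-u_e(v)$, for every $e$. By (d), equality holds for some path and some $e$. Thus

$$d_w(v,v')=\max_{|e|=1}\big(u_e(v')-u_e(v)\big).$$

By (b), this maximum differs by at most $22$ from $\max_{|e|=1}e\cdot(v'-v)=|v-v'|_{\ell_2}$. ∎

## 3 Approximation of the Total Variation

Place a corner of $F$ at the origin, and give the edges of $h\mathbb Z^2$ the weights of Section 2. Since $w\ge1/6$,

$$TV(\chi)\le6\,TV_w(\chi)\qquad\text{for }\chi\in X^h. \tag{3.1}$$

A direct application of Theorem 2.1 to a curve would lose a constant for each side of an inscribed polygon. Proposition 2.1(c) allows these errors to cancel, leaving a loss proportional to the total turning of the curve. That loss can be recovered by first pulling the curve taut.

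### 3.1 Polygons and Lattice Paths

We work in units in which $h=1$. Write $|\gamma|$ for the Euclidean length of a polygonal path $\gamma$, and $|\gamma|_w$ for the weighted length of a lattice path. The *turning* of a polygonal path is the sum of $|\sigma'-\sigma|$ over consecutive unit tangents $\sigma,\sigma'$. Two paths are *$\rho$-close* if they have parametrizations on a common interval that stay within distance $\rho$ of each other.

The first lemma is the usual duality for a taut string.

**Lemma 3.1** Let $\gamma$ have vertices $x_0,\dots,x_n$, and let $\rho>0$. There are a polygonal path $Y$ with vertices $y_k$ satisfying $|y_k-x_k|\le\rho$, and vectors $\tau_1,\dots,\tau_n$ with $|\tau_k|\le1$, such that

$$|Y|=\sum_{k=1}^n\tau_k\cdot(x_k-x_{k-1})-\rho K,\qquad K=\sum_k|\tau_{k+1}-\tau_k|. \tag{3.2}$$

If $\gamma$ is closed, then $Y$ is closed and the sum defining $K$ is cyclic. Otherwise that sum runs over $0\le k\le n$, with $\tau_0=\tau_{n+1}=0$. Unless $Y$ is a single point, its turning is at most $K$, and $K\ge2$.

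*Proof.* The bilinear form $\sum\tau_k\cdot(y_k-y_{k-1})$ has a saddle point on the compact convex sets $|y_k-x_k|\le\rho$ and $|\tau_k|\le1$. In the closed case we impose $y_n=y_0$. The maximum of the form in $\tau$ is $|Y|$. By summation by parts, its minimum in $y$ is the right side of (3.2).

At the saddle point, $\tau_k$ is the unit tangent of each nondegenerate side of $Y$. The triangle inequality then bounds the turning by $K$. In the open case, $\tau$ passes from $0$ to a unit vector and back, so $K\ge2$. In the closed case, two of the unit tangents make an angle of at least $\pi/2$, so $K\ge2\sqrt2$. ∎

**Lemma 3.2** There is an absolute constant $C_0$ with the following property. Let $Y$ be a polygonal path with turning $\kappa$, contained in the disc $|x|\le R_0$, where $R_0\ge3$. Put $L=\log R_0$. Then there is a lattice path $\Gamma$, which is $C_0L$-close to $Y$, such that

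$$|\Gamma|_w\le|Y|+C_0L(1+\kappa).$$

*Proof.* Parametrize $Y$ by arc length, and regard its turning as an atomic measure $\kappa(\cdot)$ on $(0,|Y|)$. Put $s_0=0$, and let $s_k$ be the largest $s\le|Y|$ with

$$(s-s_{k-1})\,\kappa\big((s_{k-1},s)\big)\le L.$$

Write $\ell_k=s_k-s_{k-1}$ and $\kappa_k=\kappa((s_{k-1},s_k])$. If $s_k<|Y|$, maximality gives $\ell_k\kappa_k\ge L$. Each such piece therefore contains a vertex, and the process ends with $s_n=|Y|$ for some $n$.

Let $x_k=Y(s_k)$, and let $\sigma_k$ be the unit tangent just after $s_{k-1}$. Then

$$|Y(s)-x_{k-1}-(s-s_{k-1})\sigma_k|\le L\quad\text{on }[s_{k-1},s_k],\qquad |\sigma_{k+1}-\sigma_k|\le\kappa_k. \tag{3.3}$$

We choose lattice points $v_k$ with $|v_k-x_k|\le C_1L$. Let $v_0$ be a lattice point nearest to $x_0$. Given $v_{k-1}$, let $e_k$ be the direction of $x_k-v_{k-1}$, chosen arbitrarily if this vector is zero. Follow the $e_k$-tight path of Proposition 2.1(e) from $v_{k-1}$ for $\lfloor|x_k-v_{k-1}|_{\ell_1}\rfloor$ steps, and call the endpoint $v_k$. Then

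$$|v_k-x_k|\le1+C\log(2+3R_0+2C_1L)\le C_1L,$$

provided that $C_1$ is a sufficiently large absolute constant. In particular, the errors in position do not accumulate.

Let $\Gamma$ be the concatenation of these paths. By (3.3) and Proposition 2.1(e), it is $CL$-close to $Y$.

Next, $x_k-v_{k-1}=\ell_k\sigma_k+O(L)$. Hence $|e_k-\sigma_k|\le CL/\ell_k\le C\kappa_k$ for $k<n$, while $|e_n-\sigma_n|\le2$. Together with (3.3), this gives

$$\sum_{k=1}^{n-1}|e_{k+1}-e_k|\le C(1+\kappa). \tag{3.4}$$

Put $B_k(e)=u_e(v_k)-e\cdot x_k$. By Proposition 2.1(b) and (c), this function is bounded by $CL$ and has Lipschitz constant at most $CL$. Since each piece of $\Gamma$ is tight,

$$|\Gamma|_w=\sum_{k=1}^ne_k\cdot(x_k-x_{k-1})+\sum_{k=1}^n\big(B_k(e_k)-B_{k-1}(e_k)\big).$$

The first sum is at most $|Y|$. The second equals

$$B_n(e_n)-B_0(e_1)+\sum_{k=1}^{n-1}\big(B_k(e_k)-B_k(e_{k+1})\big),$$

which is at most $CL(1+\kappa)$ by (3.4). ∎

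### 3.2 Comparison of the Two Penalties

**Theorem 3.1** Let $F$ be a rectangle tiled by square pixels of side $h\le\frac12$. There is a constant $C$, depending only on $F$, for which the following hold.

(a) For every $f\in BV(F)$ there is a $\chi\in X^h$ with

$$TV_w(\chi)\le TV(f),\qquad\|f-\chi\|_{L^1(F)}\le Ch\log(1/h)\,TV(f).$$

(b) For every $\chi\in X^h$ there is an $f\in BV(F)$ with

$$TV(f)\le TV_w(\chi),\qquad\|f-\chi\|_{L^1(F)}\le Ch\log(1/h)\,TV_w(\chi).$$

*Proof.* If $h$ is bounded below, mean values will do, by the Poincaré inequality and (3.1). We may thus assume that $h$ is small.

Rescale so that the pixels have side $1$. The sides of $F$ are then comparable to $N=1/h$. Choose $R_0$ comparable to $N$ so that the disc of radius $R_0$ contains all the paths below. Put $L=\log R_0$ and $\rho=C_2L$, where $C_2\ge5C_0$ is a large absolute constant. In these units we must bound the $L^1$ errors by $C\rho$ times the variation.

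*Step 1: Preliminaries.* Let $H$ be an open rectangle, and let $\gamma$ be an oriented polygonal path that is closed or has both ends outside $H$. Its tangent measure is divergence free in $H$. Hence there is a function $W_\gamma$ on $H$, unique up to a constant, that jumps by $1$ from the right of $\gamma$ to its left, counted with multiplicity. We have $TV(W_\gamma;H)\le|\gamma|$. If $H=F$ and $\gamma$ is a lattice path, then $W_\gamma$ is constant on pixels and $TV_w(W_\gamma)\le|\gamma|_w$.

Suppose that $\gamma$ and $\gamma'$ are $\delta$-close. Suppose also that both are closed, or that the segments joining their corresponding ends miss $H$. With a suitable choice of constants, $W_\gamma-W_{\gamma'}$ is the degree of the linear homotopy between the two paths. The area formula gives

$$\|W_\gamma-W_{\gamma'}\|_{L^1(H)}\le\delta\,(|\gamma|+|\gamma'|). \tag{3.5}$$

To deal with ends, let $T$ be the dilation about the center of $F$ by a factor $\lambda=1+C_3\rho/N\le2$. Choose $C_3$, depending on $F$, so that $\operatorname{dist}(F,\partial(TF))$ and $\operatorname{dist}(T^{-1}F,\partial F)$ both exceed $3\rho$. Dilating a function by $T$ multiplies its total variation by $\lambda$. Integration along rays gives, first for smooth $u$ and then for all $u\in BV(F)$,

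$$\|u\circ T^{-1}-u\|_{L^1(F)}\le C\rho\,TV(u). \tag{3.6}$$

It suffices to prove (a) and (b) with an extra factor $\lambda$ on the right of the inequalities between variations. Indeed, replacing $u$ by $\bar u+(u-\bar u)/\lambda$, where $\bar u$ is the mean, removes this factor. By the Poincaré inequality, the replacement changes $u$ in $L^1$ by at most $C(\lambda-1)N\,TV(u)\le C\rho\,TV(u)$.

*Step 2: Proof of (a).* Let $f^+=f\circ T^{-1}$ on $TF$. Approximate $f^+$ strictly by continuous piecewise affine functions, and apply the coarea formula. This shows that $f^+$ is an $L^1$ limit of finite sums

$$c+\sum_mc_mW_{\gamma_m},\qquad c_m>0,\qquad\sum_mc_m|\gamma_m|\to TV(f^+;TF)=\lambda\,TV(f).$$

Each $\gamma_m$ is a polygonal path that is closed or has its ends on $\partial(TF)$.

Fix one such path $\gamma$, and apply Lemma 3.1. Then $|Y|\le|\gamma|-\rho K$. If $Y$ is a point, let $\Gamma$ be a nearest lattice point.

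Otherwise let $\Gamma$ be given by Lemma 3.2. If $\gamma$ is closed, close $\Gamma$ by a monotone lattice path. The added path has weighted length at most $6C_0L$ and stays within $3C_0L$ of the initial point of $Y$. Since $K\ge2$,

$$|\Gamma|_w\le|Y|+C_0L(7+K)\le|Y|+\rho K\le|\gamma|.$$

In all cases $\Gamma$ is $2\rho$-close to $\gamma$, and $|\Gamma|\le6|\Gamma|_w\le6|\gamma|$. In the open case, the segments joining corresponding ends miss $F$. Thus (3.5) gives

$$\|W_\gamma-W_\Gamma\|_{L^1(F)}\le14\rho|\gamma|.$$

Replace every $W_{\gamma_m}$ by $W_{\Gamma_m}$. The resulting pixel functions are bounded in a finite dimensional space, so a subsequence converges to some $\chi$. This limit satisfies

$$TV_w(\chi)\le\lambda\,TV(f),\qquad\|\chi-f^+\|_{L^1(F)}\le14\rho\lambda\,TV(f).$$

Now (3.6) and Step 1 give (a).

*Step 3: Proof of (b).* Decomposing $\chi$ into level sets, we have

$$\chi=c+\sum_mc_mW_{\gamma_m},\qquad c_m>0,\qquad\sum_mc_m|\gamma_m|_w=TV_w(\chi).$$

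Each $\gamma_m$ is a lattice path that is closed or has its ends on $\partial F$. Fix one such path $\gamma$, with successive lattice vertices $x_0,\dots,x_n$, and apply Lemma 3.1.

Extend the potentials to $|\tau|\le1$ by $u_\tau=|\tau|\,u_{\tau/|\tau|}$ and $u_0=0$. Proposition 2.1(a) remains valid for them. By parts (b) and (c) of that proposition, $\tau\mapsto u_\tau(x_k)-\tau\cdot x_k$ has Lipschitz constant at most $CL$ on the unit disc, and it vanishes at $\tau=0$. Summation by parts now gives

$$|\gamma|_w\ge\sum_k\big(u_{\tau_k}(x_k)-u_{\tau_k}(x_{k-1})\big)\ge\sum_k\tau_k\cdot(x_k-x_{k-1})-CLK\ge|Y|.$$

The last inequality follows from (3.2) once $C_2\ge C$.

On $H=T^{-1}F$ define $f^-=c+\sum c_mW_{Y_m}$. The ends of open paths stay outside $H$, so (3.5) applies. With suitable constants,

$$TV(f^-;H)\le TV_w(\chi),\qquad\|f^--\chi\|_{L^1(H)}\le7\rho\,TV_w(\chi).$$

The function $f=f^-\circ T^{-1}$ on $F$ satisfies $TV(f)\le\lambda\,TV_w(\chi)$. By (3.6) and (3.1), it also satisfies $\|f-\chi\|_{L^1(F)}\le C\rho\,TV_w(\chi)$. Step 1 completes the proof. ∎

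Theorem 3.1 says that the sets $\{f\in BV(F):TV(f)\le1\}$ and $\{\chi\in X^h:TV_w(\chi)\le1\}$ have Hausdorff distance $O(h\log(1/h))$ in $L^1(F)$. No choice of weights can give $o(h)$. Indeed, a step function that jumps along the middle of a column of pixels is at distance at least a constant times $h$ from all of $X^h$.

## 4 Regularized Reconstruction

Suppose that $P$ is also tiled by square pixels of side $h$, and let $\Pi^h$ denote averaging over those pixels. We discretize (1.1) by

$$J^h(\chi)=\|\Pi^h(\Phi\chi-g)\|_{L^1(P)}+\mu\,TV_w(\chi),\qquad\chi\in X^h. \tag{4.1}$$

Apart from the weights, this is the functional (4.9) of [10] on square pixels. We use the following assumption.

**(A)** The linear operator $\Phi$ is bounded from $L^1(F)$ to $L^1(P)$ and from $BV(F)$ to $BV(P)$, and $\Phi1\ne0$.

The interferometry operator (1.2) satisfies (A). To see this, set $U(x,y,z)=f(x,\sqrt{y^2+z^2})$ for $y^2+z^2<R^2$, and $U=0$ otherwise. Then $\Phi f=\frac G2\int U\,dz$. On $(x_{\min},x_{\max})\times\mathbb R^2$, the $L^1$ and $BV$ norms of $U$ are bounded by multiples of the corresponding norms of $f$. Integration in $z$ increases neither norm. Finally, $\Phi1=G\sqrt{R^2-y^2}$.

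**Theorem 4.1** Assume (A), and let $g\in L^1(P)$ and $\mu>0$. For all sufficiently small $h$, the functionals $J$ and $J^h$ have minimizers, and

$$|\min J^h-\min J|\le Ch\log(1/h)+\|g-\Pi^hg\|_{L^1(P)},$$

with $C$ independent of $h$. As $h\to0$, every sequence of discrete minimizers has a subsequence converging in $L^1(F)$. Every such limit minimizes the isotropic functional $J$.

*Proof.* If $J^h(\chi)\le J^h(0)$, then $J^h(\chi)\le\|g\|_{L^1}$, and (3.1) bounds $TV(\chi)$. The Poincaré inequality then bounds $\chi-\bar\chi$ in $L^1$. The residual bounds the mean $\bar\chi$, because $\|\Pi^h\Phi1\|_{L^1}\to\|\Phi1\|_{L^1}>0$.

Such functions $\chi$ are therefore bounded in $BV(F)$, uniformly for small $h$. The same argument applies to $J$. Minimizers $\chi_h^*$ and $f^*$ exist by compactness and lower semicontinuity.

By (A) and the Poincaré inequality on each pixel,

$$\Big|\,\|\Pi^h(\Phi\chi-g)\|_{L^1}-\|\Phi\chi-g\|_{L^1}\Big|\le Ch\|\chi\|_{BV}+\|g-\Pi^hg\|_{L^1}.$$

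Let $\eta_h=Ch\log(1/h)+\|g-\Pi^hg\|_{L^1}$, with $C$ sufficiently large. Theorem 3.1(a), applied to $f^*$, gives

$$\min J^h\le\min J+\eta_h.$$

Theorem 3.1(b), applied to $\chi_h^*$, gives a function $f_h$ with

$$J(f_h)\le\min J^h+\eta_h,\qquad\|f_h-\chi_h^*\|_{L^1}\le Ch\log(1/h).$$

This proves the estimate. Moreover, $\eta_h\to0$, so the $f_h$ form a minimizing sequence for $J$ that is bounded in $BV(F)$. Compactness and lower semicontinuity give the remaining assertions. ∎

When the residual is strongly convex, we also obtain a rate for the minimizers.

**Theorem 4.2** Let $g\in L^\infty(F)$, $\mu>0$ and $h\le\frac12$. Let $f^*\in BV(F)$ and $\chi^*\in X^h$ minimize, respectively,

$$\mathcal E(f)=\tfrac12\|f-g\|_{L^2}^2+\mu\,TV(f),\qquad\mathcal E^h(\chi)=\tfrac12\|\chi-g\|_{L^2}^2+\mu\,TV_w(\chi).$$

Then, with $C$ depending only on $F$,

$$\|f^*-\chi^*\|_{L^2(F)}^2\le C\mu^{-1}\|g\|_{L^\infty}^3\,h\log(1/h).$$

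*Proof.* Let $A=\|g\|_{L^\infty}$. Truncation to $[-A,A]$ increases neither variation nor the residual. Hence $|f^*|,|\chi^*|\le A$. Comparison with zero bounds both $TV(f^*)$ and $TV_w(\chi^*)$ by $A^2|F|/(2\mu)$.

Apply Theorem 3.1 to $f^*$ and to $\chi^*$, and truncate the results to $[-A,A]$. We obtain $\chi\in X^h$ and $f\in BV(F)$ with

$$TV_w(\chi)\le TV(f^*),\qquad TV(f)\le TV_w(\chi^*),$$

$$\|\chi-f^*\|_{L^1},\ \|f-\chi^*\|_{L^1}\le\eta:=CA^2\mu^{-1}h\log(1/h).$$

On functions bounded by $A$, the residual term is Lipschitz in $L^1$ with constant $2A$. Therefore

$$\mathcal E(f)\le\mathcal E^h(\chi^*)+2A\eta\le\mathcal E^h(\chi)+2A\eta\le\mathcal E(f^*)+4A\eta.$$

Strong convexity gives $\|f-f^*\|_{L^2}^2\le8A\eta$. Also $\|f-\chi^*\|_{L^2}^2\le2A\eta$. The triangle inequality finishes the proof. ∎

No regularity of the data or of a dual solution is needed in Theorem 4.2. The exponent is the best available to pixel functions, since a jump through the middle of a column of pixels already causes a squared $L^2$ error of order $h$.

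## 5 Concluding Remarks

In the plane, rotation invariance in the limit is compatible with square pixels, piecewise constant images and differences between nearest neighbors. What must be given up is periodicity of the weights. The penalty (1.3) remains a graph total variation on the four-neighbor grid, so methods based on minimal cuts apply to it.

Our results concern two dimensions and square pixels. The weights take infinitely many values, and we make no claim about planar graphs whose edges all have the same length. The constant $22$ has not been optimized. The logarithm in Theorem 3.1 enters through the counting estimate (2.5), and we do not know whether other weights can remove it.
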